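# The regret of weighted nearest neighbour classifiers with data-dependent weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samworth (2012) expanded the expected regret of a weighted nearest neighbour classifier whose weights are fixed in advance. We show that the same expansion describes the regret conditional on the training data, almost surely and simultaneously for all weight vectors in a larger class. No monotonicity, smoothness or parametric form is required of the weights. Consequently, even an oracle that knows both the populations and the training sample cannot improve, to first order, on the best deterministic weights in this class. The result holds for every norm when the dimension $d$ is at least four. Among $\ell_p$ norms, it holds precisely when $d\ge3$, or when $d=2$ and $1<p<\infty$.

*Keywords:* Brillouin zones, chaining, classification, conditional regret, nearest neighbours.

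## 1. Introduction

A weighted nearest neighbour classifier orders the $n$ training points by their distance from a test point in $\mathbb R^d$, and gives the label of the $i$th of them a vote of size $w_i$. Theorem 1 of Samworth (2012) shows that its expected regret over a compact set is asymptotically

$$
\gamma_n(w)=B_1\sum_{i=1}^n w_i^2+B_2\Big(n^{-2/d}\sum_{i=1}^n\alpha_iw_i\Big)^2,\qquad \alpha_i=i^{1+2/d}-(i-1)^{1+2/d}, \tag{1.1}
$$

uniformly over a class $W_{n,\beta}$ of deterministic weights. Minimising (1.1) yields his optimal weights $w_n^*$.

This result concerns an average over training samples. A practitioner has one sample, and uses it to choose the weights. The difference could be serious, since the number of free parameters is comparable with $n$, and weights chosen after seeing the labels can force either decision at a given test point.

Our first aim is to show that this freedom has no first-order effect on the regret. Write $\mathcal E_n(w)$ for the regret conditional on the training data. When $B_2>0$, Theorem 1 gives

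$$
\sup_{w\in\mathcal W_n}\Big|\frac{\mathcal E_n(w)}{\gamma_n(w)}-1\Big|\to0\quad\text{almost surely and in mean}, \tag{1.2}
$$

where $\mathcal W_n$ eventually contains every $W_{n,\beta}$. Taking expectations recovers the earlier expansion. Because the supremum is inside the probability, it also follows that $w_n^*$ is optimal among all data-dependent weights in $\mathcal W_n$, sample by sample.

Our second aim is to determine when (1.2) is true. Unlike the expansion in expectation, it depends on the dimension and on the geometry of the norm. In Section 3 we show that it fails on the line, and for the $\ell_1$ and $\ell_\infty$ norms in the plane. Theorem 1 covers every other combination of dimension and $\ell_p$ norm. Proofs are given in the Appendix.

The expansion for unweighted rules is due to Hall, Park and Samworth (2008). Cannings, Berrett and Samworth (2020) extended it to unbounded features and local choices of $k$, with uniformity over classes of distributions. Their data-driven choice of $k$ uses an independent unlabelled sample. We keep a compact test region, and so do not address the tail effects that they study. Related expansions appear in Sun, Qiao and Cheng (2016), Duan, Qiao and Cheng (2018) and Xing, Song and Cheng (2019). All of these concern expected regret.

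Chaudhuri and Dasgupta (2014) bound the conditional error of the $k$-nearest neighbour rule with high probability, without exact constants. For kernel estimators of level sets with a deterministic bandwidth, exact asymptotics of the loss are given by Cadre (2006), Mason and Polonik (2009) and Qiao (2020). The equivalence of loss and risk uniformly over bandwidths is a classical theme in smoothing [Marron and Härdle (1986)]. We know of no earlier expansion of the conditional regret that is uniform over general weight vectors.

The main tool in the proof is a uniform approximation to the distribution of the vote across test points. Bartl and Mendelson (2023) prove results of this type for matrices with independent Gaussian rows, whereas here all rows are rearrangements of the same labels. We use the chaos inequality of Krahmer, Mendelson and Rauhut (2014), Maurey's entropy argument as in Rudelson and Vershynin (2008), the product device of McLeish (1974), and the standard method of decoupling by random selectors. The geometric input concerns the set of test points that have a given $i$th neighbour. These sets are known as Brillouin zones; see Edelsbrunner et al. (2022).

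## 2. Main results

The training data $(X_1,Y_1),\dots,(X_n,Y_n)$ are the first $n$ terms of a sequence of independent copies of a pair $(X,Y)\in\mathbb R^d\times\{1,2\}$. Denote the law of $X$ by $\bar P$, and put $\eta(x)=\mathbb P(Y=1\mid X=x)$. The Bayes classifier $C^{\rm Bayes}$ chooses class 1 when $\eta(x)\ge1/2$.

Fix a norm $\|\cdot\|$, and let $j_x(i)$ be the index of the $i$th nearest training point to $x$, with ties broken by index. Write $X_{(i)}=X_{j_x(i)}$, $Y_{(i)}=Y_{j_x(i)}$ and $R_i(x)=\|X_{(i)}-x\|$. For a probability vector $w\in\mathbb R^n$, the classifier $\hat C_w$ chooses class 1 when

$$
S_w(x)=\sum_{i=1}^nw_i1\{Y_{(i)}=1\}\ge1/2 .
$$

Its *conditional regret* over a set $\mathcal R$ is

$$
\mathcal E_n(w)=\int_{\mathcal R}|2\eta(x)-1|\,1\{\hat C_w(x)\ne C^{\rm Bayes}(x)\}\,d\bar P(x).
$$

The quantity expanded by Samworth (2012) is $\mathbb E\,\mathcal E_n(w)$.

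We use $|\cdot|$ for the Euclidean norm, and dots for gradients and Hessians. Let $a_d$ be the volume of the unit ball of $\|\cdot\|$, let $\Sigma=\int_{\|v\|\le1}vv^T\,dv$, and let $\sigma$ be the law of $v/\|v\|$ when $v$ is uniform on that ball. Our assumptions on the distribution are as follows.

- **(A.1)** $\mathcal R\subseteq\mathbb R^d$ is a compact $d$-dimensional manifold with boundary.
- **(A.2)** $\eta$ is continuous on an open set $U\supseteq\mathcal R$, and $\mathcal S=\{x\in\mathcal R:\eta(x)=1/2\}$ is nonempty. Near $\mathcal S$, both classes have twice continuously differentiable densities.
- **(A.3)** The density $\bar f$ of $\bar P$ is positive on $\mathcal S$.
- **(A.4)** $1/2$ is a regular value of $\eta$ on $\mathcal R$, and of its restriction to $\partial\mathcal R$.
- **(A.5)** On $U$, the measure $\bar P$ has a density that is bounded and bounded away from zero.

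The first four correspond to the assumptions of Samworth (2012), without his moment condition. Condition (A.5) is needed only for upper bounds, and some such condition is unavoidable. Suppose that $\bar P$ has an atom at $x_1\in\mathcal R$ with $1/2<\eta(x_1)<1$. Equal weights on those of the first $\lceil n^{1/2}\rceil$ neighbours of $x_1$ that have label 2 then keep the regret bounded away from zero.

In low dimensions we also need a condition on the norm.

- **(N)** If $d\le3$, the norm is invariant under sign changes of the coordinates. If $d=2$, there are in addition $C,\kappa>0$ such that every strip of width $\epsilon$ has $\sigma$-measure at most $C\epsilon^\kappa$.

This is no restriction when $d\ge4$, and it holds for all $\ell_p$ norms when $d=3$. It also holds when $d=2$ and $1<p<\infty$. Indeed, a strip meets the unit circle in at most two arcs, and by uniform convexity the convex hull of an arc of length $\delta$ has area at least a constant times $\delta^{1+\max(p,2)}$.

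Define a measure on $\mathcal S$ by $d\nu=\bar f\,|\dot\eta|^{-1}d\mathrm{Vol}^{d-1}$. The constants in (1.1) are

$$
B_1=\frac{\nu(\mathcal S)}4,\qquad B_2=\int_{\mathcal S}a^2\,d\nu,\qquad\text{where}\quad a=\frac{\dot\eta^T\Sigma\dot{\bar f}+\frac12\bar f\operatorname{tr}(\Sigma\ddot\eta)}{(a_d\bar f)^{1+2/d}}.
$$

These are Samworth's formulae, written so as to allow a nondiagonal $\Sigma$. Put

$$
s(w)=|w|,\qquad t(w)=n^{-2/d}\sum_{i=1}^n\alpha_iw_i,\qquad\tau(w)=\{s(w)^2+t(w)^2\}^{1/2}.
$$

Fix any positive sequence $\delta_n\to0$, let $k_n=\lfloor n/(\log n)^{6d}\rfloor$, and define

$$
\mathcal W_n=\Big\{w\in[0,1]^n:\ \sum_{i=1}^nw_i=1,\quad s(w)\le\delta_n,\quad\sum_{i>k_n}w_i\le\delta_n\tau(w)\Big\}.
$$

Two of the five conditions defining $W_{n,\beta}$ are $s(w)^2\le n^{-\beta}$ and $\sum_{i>n^{1-\beta}}w_i\le t(w)/\log n$. So with $\delta_n=1/\log n$, we have $W_{n,\beta}\subseteq\mathcal W_n$ for each $\beta>0$ and large $n$. We impose no Lyapunov condition, so the vote need not be asymptotically normal. Probabilities involving suprema may be read as outer probabilities.

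**Theorem 1.** *Let $d\ge2$, and assume* (A.1)–(A.4) *and* (N). *Set $\Delta_n(w)=\{\mathcal E_n(w)-\gamma_n(w)\}/\tau(w)^2$, and let $\epsilon,M>0$.*

(i) *We have $\mathbb P\{\inf_{w\in\mathcal W_n}\Delta_n(w)<-\epsilon\}=O(n^{-M})$.*

(ii) *If* (A.5) *also holds, then*

$$
\mathbb P\Big\{\sup_{w\in\mathcal W_n}|\Delta_n(w)|>\epsilon\Big\}=O(n^{-M}),
$$

*and $\sup_{w\in\mathcal W_n}|\Delta_n(w)|\to0$ almost surely and in mean.*

When $B_2>0$, the quantities $\gamma_n$ and $\tau^2$ are comparable, and (1.2) follows. To describe the consequences for the choice of weights, let

$$
w^{(k)}_i=\frac1k\Big(1+\frac d2-\frac{d\,\alpha_i}{2k^{2/d}}\Big)_+,\qquad k^*=\Big\lfloor\Big\{\frac{d(d+4)B_1}{2(d+2)B_2}\Big\}^{d/(d+4)}n^{4/(d+4)}\Big\rfloor .
$$

Samworth's optimal weights are $w_n^*=w^{(k^*)}$.

**Corollary 2.** *Assume the conditions of Theorem* 1(ii), *with $B_2>0$ and $\delta_n\ge1/\log n$. Then*

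$$
\frac{\inf_{w\in\mathcal W_n}\mathcal E_n(w)}{\mathcal E_n(w_n^*)}\to1\quad\text{almost surely}.
$$

*Moreover, for any random $\hat w_n\in\mathcal W_n$, however it depends on the data,*

$$
\mathbb E\,\mathcal E_n(\hat w_n)=\{1+o(1)\}\,\mathbb E\,\gamma_n(\hat w_n)\ge\{1+o(1)\}\,\mathbb E\,\mathcal E_n(w_n^*).
$$

Next, let $\bar w^{(k)}$ be the weights of the unweighted $k$-nearest neighbour rule.

**Corollary 3.** *Assume the conditions of Theorem* 1(ii), *with $B_2>0$. Let $\hat k$ be any random integer in $[m_n,k_n/4]$, where $m_n\to\infty$ is deterministic, and put $\hat k'=\lfloor\{2(d+4)/(d+2)\}^{d/(d+4)}\hat k\rfloor$. Then*

$$
\frac{\mathcal E_n(w^{(\hat k')})}{\mathcal E_n(\bar w^{(\hat k)})}\to\frac1{4^{d/(d+4)}}\Big(\frac{2d+4}{d+4}\Big)^{(2d+4)/(d+4)}\quad\text{almost surely},
$$

*and the ratio of the expected regrets has the same limit.*

Samworth (2012) obtains this limit for expected regrets and deterministic $k$, and remarks that uniformity in $k$ extends it to data-driven choices. Uniform convergence of expectations does not by itself justify that step, since $\hat k$ depends on the labels that are used to vote. Corollary 3 supplies a proof for choices in the stated range, including cross-validation over that range.

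## 3. Failure in low dimensions

Neither the restriction $d\ge2$ nor the strip condition in (N) can be removed. In this section we take $\delta_n=1/\log n$.

**Theorem 4.** (i) *Let $d=1$, assume* (A.1)–(A.5), *and let $w=\bar w^{(k)}$ with $k=\lceil n^{4/5}\rceil$. Then, for every $A>0$,*

$$
\liminf_{n\to\infty}\mathbb P\{\mathcal E_n(w)>A\tau(w)^2\}>0.
$$

(ii) *Let $d=2$, with the $\ell_1$ or $\ell_\infty$ norm. There is a distribution satisfying* (A.1)–(A.5) *with the following property. For every $A>0$, there are data-dependent weights $\hat w_n\in\mathcal W_n$ such that $\gamma_n(\hat w_n)\asymp\tau(\hat w_n)^2\asymp n^{-2/3}$ and*

$$
\liminf_{n\to\infty}\mathbb P\{\mathcal E_n(\hat w_n)>A\gamma_n(\hat w_n)\}\ge1/2.
$$

The two failures have different causes. On the line, $\mathcal S$ is finite, so there is no averaging along the decision boundary. In the plane, a flat side of the ball can slide along a straight boundary. A given rank then repeatedly selects points from the same thin strip, and the weights can exploit the labels in that strip.

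Theorems 1 and 4 together settle the question for all $\ell_p$ norms. We leave open whether the symmetry in (N) is necessary.

## Appendix

### A.1. Rearranged sums

Throughout, $L=\lceil\log n\rceil$, $\iota=\sqrt{-1}$ and $\|Z\|_{(L)}=(\mathbb E|Z|^L)^{1/L}$. By Markov's inequality, $|Z|\le e^M\|Z\|_{(L)}$ with probability at least $1-n^{-M}$. The positive constants $C,c$ may change from line to line. The variables $r_1,r_2,\dots$ are independent random signs, and $N(\mathcal A,\epsilon)$ denotes a covering number. We use three published inequalities, in which the constants are universal.

**(F1)** [Tropp (2015), Theorem 4.1.1.] For $d_1\times d_2$ matrices $A_l$,

$$
\mathbb E\Big\|\sum_lr_lA_l\Big\|_{\rm op}\le\Big\{2\log(d_1+d_2)\sum_l\|A_l\|_{\rm op}^2\Big\}^{1/2}.
$$

**(F2)** [Dudley's inequality; Vershynin (2018), Theorem 8.1.6.] Let $F$ be a continuous process on a metric space $\mathcal A$ of diameter $D$, whose increments have sub-Gaussian norm at most $K$ times the distance. Put $\mathcal J=\int_0^D\{\log N(\mathcal A,\epsilon)\}^{1/2}d\epsilon$. Then, with probability at least $1-2e^{-y^2}$, the oscillation of $F$ is at most $CK(\mathcal J+yD)$.

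**(F3)** [Krahmer, Mendelson and Rauhut (2014), Theorem 1.4 and (2.1).] Let $\mathcal A=-\mathcal A$ be a set of matrices with Frobenius norms at most 1 and operator norms at most $\rho$. Define $\mathcal J$ as above, using the operator norm. With $r=(r_j)$,

$$
\mathbb P\Big\{\sup_{A\in\mathcal A}\big||Ar|^2-\mathbb E|Ar|^2\big|\ge C(\mathcal J+\mathcal J^2)+y\Big\}\le2\exp\Big[-c\min\Big\{\frac{y^2}{\rho^2(1+\mathcal J)^2},\frac y{\rho^2}\Big\}\Big].
$$

**Lemma 5.** *Let $\mu$ be a measure of mass at most 1, let $I\subseteq\{1,\dots,n\}$, and let $j_x:I\to\{1,\dots,n\}$ be injections depending measurably on $x$. Let $\xi_1,\dots,\xi_n$ be independent and centred, with $|\xi_j|\le2$. For $\rho>0$, define*

$$
q_i=\max_j\mu\{x:j_x(i)=j\},\qquad\mathcal V=\Big\{u\in\mathbb R^I:|u|\le1,\ \sum_i|u_i|q_i^{1/2}\le\rho\Big\},
$$

*and put $N_u(x)=\sum_iu_i\xi_{j_x(i)}$ and $\Gamma=\rho L^2$. The following hold with a universal constant $C$.*

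(a) $\big\|\sup_{u\in\mathcal V}\|N_u\|_{L^2(\mu)}\big\|_{(L)}\le C(1+\Gamma)$.

(b) *For $T\ge1$ and any complex measurable $g$ with $|g|\le1$,*

$$
\Big\|\sup_{u\in T\mathcal V}\Big|\int g(x)\Big\{\prod_i(\cos u_i+\iota\xi_{j_x(i)}\sin u_i)-\prod_i\cos u_i\Big\}d\mu(x)\Big|\Big\|_{(L)}\le e^{CT^2}\Gamma.
$$

(c) *For $\lambda\ge6$,*

$$
\Big\|\sup_{u\in\mathcal V}\int N_u^2\,1\{|N_u|\ge\lambda\}\,d\mu\Big\|_{(L)}\le C(\lambda^{-2}+\lambda^2\Gamma+\Gamma^2).
$$

*Proof.* We may assume that $\mu\ne0$. Define $A_u:\mathbb R^n\to L^2(\mu)$ by $(A_uy)(x)=\sum_iu_iy_{j_x(i)}$. All these operators map into one space of dimension at most $n^2$. By injectivity of $j_x$, the Frobenius norm of $A_u$ is at most $|u|$. For a coordinate vector $e_i$, we have $\|A_{e_i}\|_{\rm op}=q_i^{1/2}$.

Each element of $\mathcal A=\{A_u:u\in\mathcal V\}$ is therefore the mean of a random operator with values in $\{0,\pm\rho q_i^{-1/2}A_{e_i}:i\in I\}$. By symmetrisation and (F1), the average of $m$ independent copies is within $C\rho(L/m)^{1/2}$ of that mean in expectation. There are at most $(2n+1)^m$ such averages. Combining this with the volumetric bound gives

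$$
\log N(\mathcal A,\epsilon)\le\min\{C\rho^2L^2/\epsilon^2,\ n\log(1+C\rho/\epsilon)\},\qquad0<\epsilon\le2\rho.
$$

Splitting the entropy integral at $\rho/n$, we obtain $\mathcal J\le C\Gamma$.

We prove (b) first. For $u\in2T\mathcal V$, let $F(u)=\int g\prod_i(1+\iota u_i\xi_{j_x(i)})\,d\mu$. Let $\chi_1,\dots,\chi_n$ be independent Bernoulli$(1/2)$ variables, independent of $\xi$, and put

$$
G_u(x)=g(x)\prod_l\{1+2\iota u_l(1-\chi_{j_x(l)})\xi_{j_x(l)}\}.
$$

The derivative of $F$ in a direction $v$ satisfies the exact identity

$$
\partial_vF(u)=2\iota\,\mathbb E_\chi\int G_u(x)\sum_iv_i\chi_{j_x(i)}\xi_{j_x(i)}\,d\mu(x). \tag{1}
$$

To check this, note that the $i$th summand vanishes unless $\chi_{j_x(i)}=1$, in which case the factor $l=i$ of $G_u$ equals 1. The other factors involve distinct selectors, and have means $1+\iota u_l\xi_{j_x(l)}$.

Now $|G_u|\le e^{8|u|^2}\le e^{32T^2}$, and $G_u$ is determined by $\chi$ and $\{\xi_j:\chi_j=0\}$. Given these, the integral in (1) is a linear form in the remaining $\xi_j$, whose coefficient vector has length at most $e^{32T^2}\|A_v\|_{\rm op}$. By the inequalities of Hoeffding and Jensen, $\partial_vF(u)$ has sub-Gaussian norm at most $Ce^{32T^2}\|A_v\|_{\rm op}$. Since $\mathcal V$ is convex, integration along segments gives the corresponding bound for increments. Applying (F2) to real and imaginary parts yields

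$$
\Big\|\sup_{u\in2T\mathcal V}|F(u)-F(0)|\Big\|_{(L)}\le e^{CT^2}\Gamma. \tag{2}
$$

If $|u_i|\le\pi/4$, write $\cos u_i+\iota\xi\sin u_i$ as $\cos u_i\,(1+\iota\xi\tan u_i)$. Otherwise write it as

$$
\tfrac12(\cos u_i+\sin u_i)(1+\iota\xi)+\tfrac12(\cos u_i-\sin u_i)(1-\iota\xi).
$$

In both cases the coefficients sum to $\cos u_i$, and their absolute values sum to at most 1. Expanding the product, we see that the integral in (b) is an absolutely convex combination of terms $F(u')-F(0)$ with $|u_i'|\le2|u_i|$ for all $i$. Such $u'$ lie in $2T\mathcal V$, so (2) proves (b).

For (a) and (c), construct signs $r_j$, conditionally independent given $\xi$, with $\mathbb E(r_j\mid\xi)=\xi_j/2$. Unconditionally they are independent and symmetric. By Jensen's inequality, $\|\Phi(\xi/2)\|_{(L)}\le\|\Phi(r)\|_{(L)}$ for every convex $\Phi\ge0$. Integrating the tail in (F3) gives

$$
\Big\|\sup_{u\in\mathcal V}\Big|\int\{(A_ur)^2-|u|^2\}\,d\mu\Big|\Big\|_{(L)}\le C(\Gamma+\Gamma^2), \tag{3}
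$$

and (a) follows.

Finally, put $\lambda'=\lambda/6$ and $\psi(z)=z^2-2\lambda'^2\{1-\cos(z/\lambda')\}$. This function is convex, satisfies $0\le\psi(z)\le z^4/(12\lambda'^2)$, and is at least $z^2/2$ when $|z|\ge3\lambda'$. For (c) it therefore suffices to bound $\sup_u\int\psi(A_ur)\,d\mu$. For each $u$, the mean of this integral is at most $C\lambda^{-2}$. The fluctuation of its quadratic part is bounded by (3). That of its cosine part is bounded by $C\lambda^2\Gamma$, using (b) and the identity $\cos u_i+\iota r_j\sin u_i=e^{\iota u_ir_j}$. ∎

### A.2. Proof of Theorem 1

We decompose the vote into a deterministic bias, noise from the labels, and noise from the positions of the neighbours. Step 1 sets up this decomposition. Step 2 bounds the volumes of Brillouin zones, which allows Lemma 5 to control the label noise. Step 3 shows that the positional noise is negligible. Steps 4 and 5 then evaluate the regret near to, and away from, the decision boundary.

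We assume (A.5) until the last paragraph. Constants may depend on $M$, the norm and the distribution, and $n$ is taken to be large.

**Step 1: decomposition of the vote.** Put $h_i=(i/n)^{1/d}$ and $\varepsilon_n=n^{-2/(d+4)}$. Then $h_i^2\le n^{-2/d}\alpha_i\le3h_i^2$ and $h_{k_n}\le CL^{-6}$. Splitting the sum at $i=n^{4/(d+4)}$ shows that every vector $u$ satisfies

$$
\sum_i|u_i|\le\varepsilon_n^{-1}\Big(|u|+\sum_ih_i^2|u_i|\Big). \tag{4}
$$

In particular, $\tau(w)\ge\varepsilon_n/2$. On $\mathcal W_n$ we have $t\le3h_{k_n}^2+3\delta_n\tau$, so $\tau\to0$ uniformly there. Define

$$
\mathcal U=\Big\{u\in\mathbb R^{k_n}:|u|\le1,\ \sum_ih_i^2|u_i|\le1\Big\}.
$$

A *level* is a power of two in $[\varepsilon_n/2,1]$, so there are $O(L)$ levels. For a level $b$, let

$$
T_b=\{x\in\mathcal R:|\eta(x)-1/2|\le b\},\qquad\mu_b=b^{-1}\bar P|_{T_b}.
$$

Choose a compact neighbourhood $\mathcal R^+\subset U$ of $\mathcal R$. Choose also a compact neighbourhood $V\subseteq\mathcal R^+$ of $\mathcal S$, near which $\bar f$ and $\eta$ are twice continuously differentiable, $\bar f>0$ and $\dot\eta\ne0$. Fix a power of two $b_0<1$ with $T_{b_0}\subset\operatorname{int}V$.

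Locally on $V$, some partial derivative of $\eta$ is bounded away from zero. Hence $V_b=\{x\in V:|\eta(x)-1/2|\le b\}$ satisfies

$$
\mathrm{Vol}(V_b)\le Cb,\qquad\mathrm{Vol}(V_b\cap Q)\le Cbh^{d-1} \tag{5}
$$

for every cube $Q$ of small side $h$. In particular, each $\mu_b$ has mass at most $C$.

Let $\Omega_n$ be the event that

$$
\big|\#\{j:X_j\in E\}-n\bar P(E)\big|\le C\big[\{nL\bar P(E)\}^{1/2}+L\big] \tag{6}
$$

whenever $E$ is a closed ball in $\mathcal R^+$ or a difference of two such balls. To bound its probability, apply Bernstein's inequality to the polynomially many sets whose centres and radii lie on a grid of mesh $1/n$. Every $E$ lies between two such sets whose probabilities differ by $O(1/n)$. Thus $\mathbb P(\Omega_n^c)=O(n^{-M})$ for suitable $C$.

By Fubini's theorem, almost surely, Lebesgue-almost every $x$ has no distance ties among the sample points in $U$. We include this property in $\Omega_n$.

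On $\Omega_n$, for $L^2\le i\le k_n$, we have $R_i(x)\asymp h_i$ uniformly for $x$ near $\mathcal R$. Uniformly for $x$ near $T_{b_0}$, we have more precisely

$$
R_i(x)=h_i\{a_d\bar f(x)\}^{-1/d}\big[1+O\{h_i+(L/i)^{1/2}\}\big]. \tag{7}
$$

The conditional mean of $\eta(X)$ given $\|X-x\|=r$ is

$$
m_x(r)=\frac{\int(\eta\bar f)(x+r\omega)\,d\sigma(\omega)}{\int\bar f(x+r\omega)\,d\sigma(\omega)}.
$$

The measure $\sigma$ is symmetric, and $\int\omega\omega^Td\sigma=(d+2)\Sigma/(d\,a_d)$. Taylor's theorem therefore gives, uniformly on $V$,

$$
m_x(r)-\eta(x)=(1+2/d)\{a_d\bar f(x)\}^{2/d}a(x)r^2+o(r^2). \tag{8}
$$

Let $i_0=\lceil n^{2/(d+3)}\rceil$. Then $i_0^{1/2}h_{i_0}\to0$ and, because $d\ge2$, $\varepsilon_n=o(h_{i_0})$. Put $\xi_j=2[1\{Y_j=1\}-\eta(X_j)]$ and $\zeta_x(y)=\eta(y)-m_x(\|y-x\|)$, and define

$$
N_u(x)=\sum_{i\le k_n}u_i\xi_{j_x(i)},\qquad D_u(x)=\sum_{i_0<i\le k_n}u_i\zeta_x(X_{(i)}).
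$$

Given $w\in\mathcal W_n$, take the level $b$ with $b/2<\tau(w)\le b$, and set $u=(w_i/b)_{i\le k_n}\in\mathcal U$. On $\Omega_n$, uniformly in $w$ and $x\in T_{b_0}$,

$$
\frac{S_w(x)-\eta(x)}b=\frac{a(x)t(w)}b+\frac12N_u(x)+D_u(x)+o(1). \tag{9}
$$

Indeed, ranks above $k_n$ contribute $O(\delta_n)$. Ranks up to $i_0$ contribute $O(i_0^{1/2}h_{i_0})$, apart from their share of $N_u$. For the remaining ranks, (7) and (8) give $m_x(R_i(x))-\eta(x)=a(x)\alpha_in^{-2/d}+o(h_i^2)$.

**Step 2: the label noise.** Fix feature vectors in $\Omega_n$, and let $i\le k_n$. Let $Z_{ij}$ be the set of $x\in\mathcal R$ without ties for which $j_x(i)=j$.

Suppose that $X_j+r\omega$ and $X_j+r'\omega$ both lie in $Z_{ij}$, where $\|\omega\|=1$ and $r<r'$. The closed balls about these points with radii $r$ and $r'$ are nested, and each contains exactly $i$ sample points. Their difference contains none, so (6) and (A.5) give $a_d(r'^d-r^d)\le CL/n$. Integrating in polar coordinates about $X_j$ yields

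$$
\mu_b(Z_{ij})\le\frac{CL}{nb}\,\sigma\{\omega:X_j+r\omega\in Z_{ij}\cap T_b\text{ for some }r>0\}. \tag{10}
$$

With $q_i=\max_j\mu_b(Z_{ij})$, we claim that at every level

$$
\sup_{u\in\mathcal U}\sum_i|u_i|q_i^{1/2}\le n^{-c}. \tag{11}
$$

By (4) and (10), the left side is at most $C\varepsilon_n^{-1}\{L/(nb)\}^{1/2}$. This proves (11) when $d\ge3$, since $n\varepsilon_n^3=n^{(d-2)/(d+4)}$. It also proves (11) when $d=2$ and $b>n^{-3/10}$.

Suppose then that $d=2$ and $b\le n^{-3/10}$. Ranks outside $[n^{1/2},n^{3/4}]$ contribute at most $2n^{1/4}$ to $\sum_i|u_i|$, and hence at most $CL^{1/2}n^{-1/12}$ to (11). For a rank $i$ in this interval, let $X_j+r\omega\in Z_{ij}\cap T_b$. By (7) and a Taylor expansion about $X_j$,

$$
\big|\eta(X_j)-\tfrac12+h_i\{a_2\bar f(X_j)\}^{-1/2}\dot\eta(X_j)^T\omega\big|\le b+Ch_i\{h_i+(L/i)^{1/2}\}.
$$

This confines $\omega$ to a strip of width $Cn^{-1/20}$ that depends only on $i$ and $X_j$. By (N), (4) and (10), these ranks contribute at most $CL^{1/2}n^{-\kappa/40}$. This proves (11).

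We now apply Lemma 5 conditionally on the features, to $\mu_b/C$ with $\rho=n^{-c}$. Use part (c) for each integer $\lambda\in[6,L]$, and then monotonicity in $\lambda$. With probability $1-O(n^{-M})$, for all levels $b$ and all $\lambda\ge6$,

$$
\sup_{u\in\mathcal U}\int N_u^2\,1\{|N_u|\ge\lambda\}\,d\mu_b\le C(\lambda^{-2}+L^{-2}). \tag{12}
$$

To use part (b), observe that $\xi\mapsto e^{\iota y\xi}-\cos y-\iota\xi\sin y$ vanishes at $\pm1$, and has derivative at most $3y^2$ in modulus on $[-2,2]$. For $x\in T_b$, $b\le b_0$ and $i\le k_n$, the variable $\xi_{j_x(i)}$ is within $C(b+L^{-6})$ of $\pm1$.

Enumerate $\mathbb Q^{d+1}$ as $v_1,v_2,\dots$, and let $g_{l,b}(x)=\exp[\iota v_l^T(x,\{\eta(x)-1/2\}/b)]$. By part (b) with $T=L^{1/4}$ and a union bound, with probability $1-O(n^{-M})$,

$$
\sup_{u\in\mathcal U}\Big|\int g_{l,b}\Big\{e^{\iota\theta N_u}-\prod_i\cos(\theta u_i)\Big\}d\mu_b\Big|\le n^{-c}+e^{C\theta^2(b+L^{-6})}-1 \tag{13}
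$$

for all $l\le n$, all $|\theta|\le L^{1/4}$ and all levels $b\le b_0$.

**Step 3: the positional noise.** We show that, with probability $1-O(n^{-M})$, for all levels $b\le b_0$,

$$
\sup_{u\in\mathcal U}\int D_u^2\,d\mu_b\le CL^{-2}. \tag{14}
$$

Split $(i_0,k_n]$ into $O(L)$ blocks $I=(k/2,k]\cap(i_0,k_n]$, with $k=k_n,k_n/2,\dots$. Fix a block, and put $h=(k/n)^{1/d}$. For $u\in\mathcal U$,

$$
\sum_{i\in I}|u_i|\le\Lambda:=C\min\{(nh^d)^{1/2},h^{-2}\}.
$$

For a family of functions $\phi_x$, define

$$
\Psi(\phi)=1_{\Omega_n}\sup_{u\in\mathcal U}\Big[\int\Big\{\sum_{i\in I}u_i\phi_x(X_{(i)})\Big\}^2d\mu_b(x)\Big]^{1/2}.
$$

We prove two bounds. First, suppose that $\phi_x(X)$ is centred given $\|X-x\|$, and that $|\phi_x(y)|\le C\|y-x\|^\ell$ for $y$ near $x$, where $\ell\in\{1,2\}$. Then

$$
\|\Psi(\phi)\|_{(L)}\le Ch^\ell\{1+\Lambda h^{(d-1)/2}L^2\}. \tag{15}
$$

Second, suppose that $d\le3$, and fix a coordinate $m$. Let $y^*$ be the reflection of $y$ in the hyperplane through $x$ orthogonal to $e_m$, and put

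$$
\zeta_x^{m}(y)=(y_m-x_m)\frac{2\bar f(y^*)}{\bar f(y)+\bar f(y^*)}.
$$

This function depends on $x$ only through $x_m$. The variable $\zeta_x^m(X)$ is centred given the unordered pair $\{X,X^*\}$, and hence, by (N), also given $\|X-x\|$. The second bound is

$$
\|\Psi(\zeta^m)\|_{(L)}\le Ch\{1+\Lambda h^{(d-1)/2}L^{5/2}(nh^{d-1}\varepsilon_n)^{-1/4}\}. \tag{16}
$$

*Reduction to separated segments.* For (15), set $v=0$. For (16), set $v=\varepsilon_ne_{m'}$ for some $m'\ne m$, and take $\phi=\zeta^m$ and $\ell=1$. The set $T^+=T_b-[0,1]v$ lies in $V_{Cb}$, and for any function $H\ge0$,

$$
\int_{T_b}H(x)\,dx\le\int_{T^+}\int_0^1H(y+\vartheta v)\,d\vartheta\,dy.
$$

Choose $C_0$ so that, on $\Omega_n$, for all $i\in I$ and $x\in T^++[0,1]v$,

$$
h/C_0\le R_i(x)\le C_0h. \tag{17}
$$

Tile $\mathbb R^d$ with cubes of side $h$. Colour them with a bounded number of colours, so that balls of radius $(C_0+1)h$ centred in distinct cubes of one colour are disjoint. For each cube $Q$ of a given colour with $\mathrm{Vol}(Q\cap T^+)>0$, pick $x_Q\in Q\cap T^+$. Let $\tilde\mu$ spread mass $b^{-1}\mathrm{Vol}(Q\cap T^+)$ uniformly on each segment $x_Q+[0,1]v$. By (5), the total mass is at most $C$, and each segment has mass at most $Ch^{d-1}$.

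Averaging $\tilde\mu$ over uniform choices of the $x_Q$ and summing over colours gives a measure that dominates $c\mu_b$. By Minkowski's inequality applied to $\Psi^2$, it suffices to prove (15) and (16) with $\tilde\mu$ in place of $\mu_b$, uniformly over deterministic choices of the $x_Q$.

*Conditioning.* Let $B_Q$ be the ball of radius $(C_0+1)h$ about $x_Q$. Condition on which of these balls, if any, contains each $X_j$. For $X_j\in B_Q$, condition also on $\|X_j-x_Q\|$ in the case of (15), or on $\{X_j,X_j^*\}$ in the case of (16). In the latter case the reflection is an isometry that fixes the whole segment.

In both cases, this information determines whether (17) holds on all the segments. Call that event $\tilde\Omega$; it contains $\Omega_n$. On $\tilde\Omega$, the same information determines $j_x(i)$ for all $i\in I$ and all $x$ on the segments.

Set $\tilde\xi_j=\phi_{x_Q}(X_j)$ if $X_j\in B_Q$, and $\tilde\xi_j=0$ if $X_j$ lies in none of the balls. These variables are conditionally independent, centred and bounded by $Ch^\ell$. On $\tilde\Omega$ we have $\phi_x(X_{(i)})=\tilde\xi_{j_x(i)}$ along the segments. Lemma 5(a) therefore bounds the conditional version of the required norm by

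$$
Ch^\ell\{1+\Lambda(h^{d-1}F_*)^{1/2}L^2\},\qquad F_*=\max_{Q,\,i\in I,\,j}\int_0^11\{j_{x_Q+\vartheta v}(i)=j\}\,d\vartheta.
$$

Since $F_*\le1$, this proves (15). To prove (16), it remains to show that

$$
\|F_*1_{\tilde\Omega}\|_{(L)}\le CL\,\varphi,\qquad\text{where }\varphi=(nh^{d-1}\varepsilon_n)^{-1/2}. \tag{18}
$$

*The time spent at one rank.* We use Kac's moment method for occupation times. Fix $Q,i,j$ and condition on $X_j$. Let $B_\vartheta$ be the closed ball about $x_Q+\vartheta v$ that has $X_j$ on its boundary. Its radius is convex in $\vartheta$. The set on which the radius lies in $[h/C_0,C_0h]$ is thus a union of at most two intervals, on each of which the radius is monotone. Consider one of them, and reverse the segment if necessary so that the radius is nondecreasing.

Take $\vartheta_1<\dots<\vartheta_L$ in this interval. On every line parallel to $v$ within distance $h/(2C_0)$ of $x_Q$, the ball $B_\vartheta$ cuts a chord of length at least $ch\ge\varepsilon_n$. The front end of this chord advances at speed at least $\varepsilon_n$. Consequently, for $l\ge2$,

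$$
E_l=B_{\vartheta_l}\setminus\bigcup_{l'<l}B_{\vartheta_{l'}}\quad\text{satisfies}\quad\bar P(E_l)\ge ch^{d-1}\varepsilon_n(\vartheta_l-\vartheta_{l-1}).
$$

Almost surely, $X_j$ has rank $i$ at $\vartheta_l$ only if $B_{\vartheta_l}$ contains exactly $i-1$ other points. Replace the other $n-1$ points by a Poisson process of intensity $(n-1)\bar P$. The original probability of any event is at most $en^{1/2}$ times its Poisson probability.

The process outside $E_l$ determines the counts in all the earlier balls, and a Poisson variable of mean $y$ has no atom larger than $y^{-1/2}$. Conditioning successively for $l=L,\dots,2$, we find that $X_j$ has rank $i$ at all $L$ positions with probability at most

$$
en^{1/2}\prod_{l=2}^LC\varphi\,(\vartheta_l-\vartheta_{l-1})^{-1/2}.
$$

By integration, the $L$th moment of the time spent at rank $i$ in the interval is at most $en^{1/2}L!\,(C\varphi)^{L-1}$. There are $O(n^3)$ triples $(Q,i,j)$, and $\varphi\ge n^{-1/2}$. Summing and taking $L$th roots proves (18), and hence (16).

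*Summation over blocks.* If $d\ge4$, then (15) with $\ell=1$ and $\Lambda\le Ch^{-2}$ gives $\|\Psi(\zeta)\|_{(L)}\le Ch^{1/2}L^2$. If $d\le3$, write

$$
\zeta_x=\zeta_x^0+\sum_{m=1}^d\frac{\partial\eta}{\partial x_m}(x)\,\zeta_x^m.
$$

The remainder $\zeta_x^0$ is centred given the distance, and is $O(\|y-x\|^2)$. So (15) with $\ell=2$ bounds its contribution by $Ch^{1/2}L^2$.

The second term in (16) is $CL^{5/2}\Lambda h^{(d+3)/4}(n\varepsilon_n)^{-1/4}$. This is largest at $h=n^{-1/(d+4)}$, where it is at most

$$
CL^{5/2}n^{(3-2d)/\{4(d+4)\}}\le CL^{5/2}n^{-1/24}.
$$

The values of $h$ decrease geometrically from block to block. In every dimension, the sum over blocks is therefore at most $Ch_{k_n}^{1/2}L^2+CL^4n^{-1/24}\le C/L$. Markov's inequality and a union bound over levels give (14).

**Step 4: the regret near $\mathcal S$.** Let $\Omega_n'$ be the part of $\Omega_n$ on which (12)–(14) hold, so that $\mathbb P(\Omega_n')=1-O(n^{-M})$. The rest of the argument is deterministic. Take any sequence of samples in $\Omega_n'$ and any $w=w_n\in\mathcal W_n$. It suffices to show that every subsequence has a further subsequence along which $\Delta_n(w)\to0$.

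Define $b$ and $u$ as in (9), and recall that $b\to0$. Pass to a subsequence along which $t(w)/b\to t_\infty$ and the law of $\frac12\sum_iu_ir_i$ converges weakly to some $G$. These laws have bounded fourth moments, so $G$ is centred and has variance $\lim s(w)^2/(4b^2)$. Hence

$$
b^{-2}\gamma_n(w)\to\iint\{a(x)t_\infty+y\}^2\,dG(y)\,d\nu(x). \tag{19}
$$

Fix a large power of two $K$, and put $z(x)=\{\eta(x)-1/2\}/b$. Consider the measure $K\mu_{Kb}$, which is the restriction of $b^{-1}\bar P$ to $T_{Kb}$. Its image under $x\mapsto(x,z(x))$ converges weakly to $\nu\otimes\mathrm{Leb}_{[-K,K]}$. This follows by using $\eta$ as a local coordinate. The boundary of $\mathcal R$ causes no difficulty, because $\nu(\mathcal S\cap\partial\mathcal R)=0$ by (A.4).

Now apply (13) at level $Kb$. The Fourier transform of the image measure under

$$
x\mapsto\big(x,\ z(x),\ N_u(x)/2\big)
$$

converges to that of $\nu\otimes\mathrm{Leb}_{[-K,K]}\otimes G$ whenever the first $d+1$ frequencies are rational. Since $(x,z(x))$ is bounded, equicontinuity extends this to all frequencies. The image measures therefore converge weakly. By (14), $D_u$ tends to zero in measure.

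A point $x$ is classified differently from the Bayes rule exactly when one, but not both, of $z(x)$ and $z(x)+\{S_w(x)-\eta(x)\}/b$ is negative. Let $H(z,y)=2|z|$ if exactly one of $z$ and $z+y$ is negative, and $H(z,y)=0$ otherwise. This function is bounded for $|z|\le K$, is continuous off the line $z+y=0$, and satisfies $\int_{-K}^KH(z,y)\,dz=\min(y^2,K^2)$. By (9) and the continuous mapping theorem, the contribution of $T_{Kb}$ to $b^{-2}\mathcal E_n(w)$ converges to

$$
\iint\min\big[\{a(x)t_\infty+y\}^2,K^2\big]\,dG(y)\,d\nu(x). \tag{20}
$$

As $K\to\infty$, this increases to the limit in (19).

**Step 5: the remaining regret.** Consider a shell $T_{2^mb}\setminus T_{2^{m-1}b}$, where $2^m>K$ and $2^mb\le b_0$. By (9), when $K$ is large, disagreement with the Bayes rule in this shell requires $|N_u|\ge2^{m-2}$ or $|D_u|\ge2^{m-3}$. By (12) and (14), the shell contributes at most

$$
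2(2^mb)^2\,\mu_{2^mb}\big\{|N_u|\ge2^{m-2}\text{ or }|D_u|\ge2^{m-3}\big\}\le Cb^2(4^{-m}+L^{-2})
$$

to $\mathcal E_n(w)$. The $O(L)$ shells together contribute at most $Cb^2(K^{-2}+L^{-1})$.

On $\mathcal R\setminus T_{b_0}$, uniform continuity of $\eta$ gives $S_w-\eta=bN_u/2+o(1)$. Disagreement there requires $|N_u|\ge b_0/b$. By (12) at level 1, such points have $\bar P$-measure at most $Cb^2(b^2+L^{-2})=o(b^2)$.

Combine these bounds with (19) and (20), and let $K\to\infty$. This gives $\Delta_n(w)\to0$, and so proves the probability bound in (ii). Almost sure convergence follows from the Borel–Cantelli lemma. Convergence in mean follows because $|\Delta_n|\le C\varepsilon_n^{-2}\le Cn$.

For (i), Step 5 is unnecessary, since the contributions it bounds are nonnegative. Step 4 uses only levels at most $b_0$ and balls inside $V$, where the density is bounded above and below by (A.2) and (A.3). So Steps 1–4, with $V$ and $T_{b_0}$ in place of $\mathcal R^+$ and $\mathcal R$ in the geometric estimates, prove (i) without (A.5). ∎

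### A.3. Proofs of Corollaries 2 and 3

Since $\alpha_k\le(1+2/d)k^{2/d}\le\alpha_{k+1}$ and $\sum_{i\le k}\alpha_i=k^{1+2/d}$, the vector $w^{(k)}$ is a probability vector supported on $\{1,\dots,k\}$. Also $\sum_{i\le k}\alpha_i^2\sim(d+2)^2k^{1+4/d}/\{d(d+4)\}$. As $k\to\infty$, it follows that

$$
s(w^{(k)})^2\sim\frac{2(d+2)}{(d+4)k},\qquad t(w^{(k)})\sim\frac{d+2}{d+4}\Big(\frac kn\Big)^{2/d}. \tag{21}
$$

We recall the optimisation in Samworth (2012). By the Karush–Kuhn–Tucker conditions, $w^{(k)}$ minimises $s^2+\Theta t^2$ over all probability vectors, where $\Theta=d\,n^{2/d}/\{2k^{1+2/d}t(w^{(k)})\}$. For $k=k^*$, (21) gives $\Theta\to B_2/B_1$. Hence $\gamma_n(w_n^*)\sim\inf_w\gamma_n(w)$.

As $w_n^*\in\mathcal W_n$ for large $n$, the first claim of Corollary 2 follows from (1.2). For the second, Theorem 1(ii) gives

$$
\mathbb E|\mathcal E_n(\hat w_n)-\gamma_n(\hat w_n)|\le\epsilon\,\mathbb E\,\gamma_n(\hat w_n)+O(n^{-2})
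$$

for every $\epsilon>0$, while $\gamma_n\ge c\varepsilon_n^2$.

For Corollary 3, take $\delta_n=2m_n^{-1/2}$, so that both weight vectors lie in $\mathcal W_n$ for large $n$. We have $s(\bar w^{(k)})^2=1/k$ and $t(\bar w^{(k)})=(k/n)^{2/d}$. By (21), the ratio of the two values of $s^2$ and the ratio of the two values of $t^2$ both tend to the stated constant, uniformly in $\hat k$. The same is therefore true of $\gamma_n$. Now apply (1.2) and the last display. ∎

### A.4. Proof of Theorem 4

The constants in this proof do not depend on the large parameter $K$. We use (6)–(8), whose derivations need neither $d\ge2$ nor (N).

(i) Here $\tau(w)^2\asymp1/k$. Take $x_0\in\mathcal S$, which is interior to $\mathcal R$ by (A.4). By symmetry we may suppose that $\dot\eta(x_0)>0$. Given the distances to $x_0$, the labels of its $k$ nearest neighbours are independent. By (7) and (8), their probabilities of equalling 1 are $1/2+O(k^{-1/2})$, with probability tending to one. By the central limit theorem, for every $A'>0$,

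$$
\liminf_{n\to\infty}\mathbb P\{S_w(x_0)<1/2-A'k^{-1/2}\}>0. \tag{22}
$$

Let $x\in[x_0,x_0+Kk^{-1/2}]$. Its $k$ nearest neighbours are obtained from those of $x_0$ by deleting consecutive points on the left and adding equally many on the right. The deleted points lie in an interval of length $2Kk^{-1/2}$. On $\Omega_n$, there are thus at most $CKnk^{-1/2}=o(k)$ of them.

All points involved are within $Ck/n$ of $x_0$. Given the features, $S_w(x)-S_w(x_0)$ therefore has mean at most $CKk^{-1/2}$. By Kolmogorov's maximal inequality, its centred part is $o_P(k^{-1/2})$ uniformly in $x$.

Take $A'=CK+1$ in (22). With probability bounded away from zero, the whole interval is then assigned to class 2, in which case $\mathcal E_n(w)\ge cK^2/k$. Since $K$ is arbitrary, (i) follows.

(ii) The two norms differ by a rotation and a scaling, so we treat $\ell_\infty$. Let $X$ be uniform on $[-1/2,1/2]^2$, let $\eta(x)=1/2+x_2$, and let $\mathcal R$ be the disc of radius $1/4$ about the origin. Then (A.1)–(A.5) hold, and $\gamma_n=s^2/8$.

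Put $b=K^{-1}n^{-1/3}$ and $J=\lceil K^3n^{1/6}\rceil$. For $J<m\le2J$, define

$$
I_m=\{i:(m-1)b<h_i/2\le mb\},\qquad H_m=\{y:|y_2-mb|\le2b\},\qquad g_m=(nb)^{-1/2}\sum_{j:X_j\in H_m}\xi_j,
$$

with $\xi_j$ as in Step 1. The blocks $I_m$ contain $k\sim12K^4n^{2/3}$ ranks in total. Set $v_i=2-\tanh g_m$ for $i\in I_m$, set $v_i=0$ for all other ranks, and let $\hat w_n=v/\sum_iv_i$. Then $c/k\le s(\hat w_n)^2\le C/k$ and $t(\hat w_n)=O(n^{-1/3})$. So $\hat w_n\in\mathcal W_n$ for large $n$, and $\gamma_n$ and $\tau^2$ have the stated order.

Fix $x$ in the rectangle $E=[-1/8,1/8]\times[b/2,b]$. It is assigned to class 2 if

$$
\frac12\sum_iv_i\xi_{j_x(i)}+\sum_iv_i\{\eta(X_{(i)})-\eta(x)\}+x_2\sum_iv_i<0. \tag{23}
$$

The third term is at most $3kb\le CKk^{1/2}$.

With probability tending to one, $R_i(x)=h_i/2+O\{(L/n)^{1/2}\}$ for all relevant $i$. Given such distances, the neighbours are independent and uniform on the boundaries of the corresponding squares. The second term of (23) is therefore bounded in modulus by

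$$
3\sum_m\Big|\sum_{i\in I_m}\{\eta(X_{(i)})-\eta(x)\}\Big|=O_P\{Jb\,(Jk)^{1/2}\}=o_P(k^{1/2}).
$$

With probability tending to one, moreover, each $H_m$ contains at most $5nb$ sample points, and at least $k/5$ of the $k$ neighbours lie on the top side of their square. Such a neighbour lies in $H_m$ if its rank is in $I_m$. Condition on features with these properties, and write $W=\sum_iv_i\xi_{j_x(i)}$.

If $X_j\notin H_m$, then $\mathbb E(\xi_j\tanh g_m)=0$. Otherwise, $g_m'=g_m-(nb)^{-1/2}\xi_j$ is centred, is independent of $\xi_j$, and has variance at most 5. Hence

$$
\mathbb E(\xi_j\tanh g_m)=\mathbb E\{\xi_j(\tanh g_m-\tanh g_m')\}\ge c(nb)^{-1/2}\,\mathbb E(\xi_j^2)\,\mathbb P(|g_m'|\le4)\ge c(nb)^{-1/2}.
$$

It follows that $\mathbb EW\le-ck(nb)^{-1/2}\le-cK^{5/2}k^{1/2}$. Each point lies in at most five of the strips, so the Efron–Stein inequality gives

$$
\operatorname{Var}W\le Ck+\frac C{nb}\sum_m\#\{j:X_j\in H_m\}\ \mathbb E\Big(\sum_{i\in I_m}\xi_{j_x(i)}\Big)^2\le Ck.
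$$

For large $K$, Chebyshev's inequality now shows that (23) holds with probability at least $1-CK^{-5}-o(1)$, uniformly over $x\in E$. By Fubini's theorem and Markov's inequality, at least half of $E$ is assigned to class 2 with probability at least $1/2$, for large $n$. In that case

$$
\mathcal E_n(\hat w_n)\ge cb^2\ge cK^2/k\ge cK^2\gamma_n(\hat w_n).
$$

Choosing $K$ large completes the proof. ∎
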